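# Quickshift++ at the Cluster Boundary: Exact Error Asymptotics and a Transition at $k=n^{3/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The original guarantee for Quickshift++ covers points that a drop in density separates from the other clusters. We determine the error of the unmodified algorithm at the cluster boundaries, where that guarantee does not apply. In dimension $d\ge4$ and over a polynomial range of $k$, the fraction of misclustered points along any smooth piece of boundary is asymptotically an explicit surface integral. For $k\ll n^{3/4}$ it equals $(C+o_P(1))\,n^{-1/(2d)}$, where $C>0$ does not depend on $k$. For $k\gg n^{3/4}$ it is governed by an explicit bias of order $(k/n)^{2/d}$.

## 1. Introduction

Quick Shift (Vedaldi & Soatto, 2008) links each sample to the nearest sample of higher estimated density and forms clusters by following the links. Quickshift++ (Jiang, Jang & Kpotufe, 2018) uses the $k$-NN density estimator and stops each path when it meets an estimated *cluster-core*. The target cluster of a core is its attraction region under the gradient flow of the density $f$.

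The main theorem of Jiang et al. says that samples in the $(R,\rho)$-*interior* of an attraction region are eventually clustered correctly. A point is in this interior if every path from it to the boundary of the region passes through a density higher, by a margin, than the density at the path's endpoint. Now take a point near the boundary and lower than the saddle on that boundary. It can be joined to the saddle without ever exceeding the saddle's level. So a set of positive probability is excluded for all $R$ and $\rho$, and the theorem does not say how many errors the algorithm makes.

We compute this number to first order. Errors occur in a thin layer around the boundary $S$ between the attraction regions. A sample near $z\in S$ is labelled as if it had first been displaced along the normal by
$$
(k/n)^{2/d}\,b(z)+n^{-1/(2d)}\,\sigma(z)\,\mathcal N ,
$$
where $\mathcal N$ is standard normal and $b,\sigma^2$ are integrals along the flow line of $z$. The first term is the bias of the density estimate. The second is the sideways wandering of the path. The misclustered fraction is the integral over $S$ of $f$ times the mean absolute displacement.

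In particular, the error has a plateau. To first order it is the same for all $k\ll n^{3/4}$ in our range, and no larger $k$ improves on it. This is a theoretical counterpart of the stability in $k$ that Jiang et al. observed in experiments.

## 2. Related Works and Contributions

Jiang (2017), Verdinelli & Wasserman (2018) and Tobin & Zhang (2024) study Quick Shift and the closely related density peaks procedure. Their guarantees concern modes and the regions around them. Arias-Castro & Qiao (2022) prove consistency on whole attraction regions for several other hill-climbing methods, and list the case of Quick Shift as open.

The closest result is due to Zhang & Chen (2026). They change the algorithm by inserting a gradient step before each search. For a twice differentiable density estimate, and under a repulsion condition on the boundary, they bound one minus the adjusted Rand index by $O_P((\log n/n)^{1/(2d)})$ plus the error of the gradient estimate. Their bound covers the whole sample, while ours is localized away from the edge of the support and from junctions of boundaries. We treat the original rule with the non-smooth $k$-NN estimate, need no repulsion condition, and obtain the limit itself. A bias–variance expansion of a similar shape is known for plug-in modal clustering on the line (Chacón, 2015; Casa, Chacón & Menardi, 2020). There the randomness comes from the density estimate, and here it comes from the path.

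At small scales a Quick Shift path resembles a path of the *directed spanning forest* of Baccelli & Bordenave (2007). We use the history sets and renewal ideas of Coupier, Saha, Sarkar & Tran (2021). The meridian argument in Lemma 2 and the empty ball in Lemma 5 are Euclidean forms of ideas of Garcia-Sanchez (2025, Theorem 3.11 and Lemma 3.6). We claim no novelty for Lemma 2. Bonichon & Marckert (2011) obtain deterministic limits for related navigations on inhomogeneous planar samples. The martingale in Lemma 5 is a version of Gordin's classical approximation.

The main new difficulty is that one sample supplies both the path and the density estimate that steers it. Each step therefore depends on points that the path has not yet reached. Lemma 4 removes this dependence by bounding the law of the whole path by a multiple of the law of a non-anticipating walk.

## 3. Algorithm

### 3.1 Basic Definitions

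Let $X=X_{[n]}$ be an i.i.d. sample from a distribution $F$ on $\mathbb R^d$, $d\ge2$, with density $f$. Let $\mathcal X$ be its support and $\Omega$ the interior of $\mathcal X$. Balls $B(x,r)$ are open, and $v_d$ is the volume of $B(0,1)$.

**Definition 1.** For $x\in\mathbb R^d$, let $r_k(x)$ be the distance to the $k$-th nearest point of $X$. Put $f_k(x)=k/(nv_dr_k(x)^d)$.

### 3.2 Cluster-Cores

**Definition 2.** Fix $\beta\in(0,1)$. A cluster-core is a set $M$ that is a connected component of $\{f\ge(1-\beta)\max_Mf\}$.

Let $G(\lambda)$ be the graph on $\{x\in X:f_k(x)\ge\lambda\}$ that joins $x,x'$ when $|x-x'|\le\min\{r_k(x),r_k(x')\}$. The MCores procedure visits the samples in decreasing order of $f_k$. At $x$, it outputs the component of $x$ in $G((1-\beta)f_k(x))$, unless that component meets an earlier output.

### 3.3 Quickshift++

The *path* from $x_0\in X$ is defined by letting $x_{i+1}$ be the sample nearest to $x_i$ with $f_k(x_{i+1})>f_k(x_i)$. Quickshift++ assigns $x_0$ to the first output of MCores that its path meets.

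## 4. Theoretical Analysis

We need two more derivatives than Jiang et al., because the bias involves third derivatives.

**Assumption 1.** $f$ is positive and $C^3$ on $\Omega$. It has finitely many cluster-cores $M_i$, all compact subsets of $\Omega$. Also $\nabla f\ne0$ at the points of $M_i$ where $f=\lambda_i:=(1-\beta)\max_{M_i}f$.

**Assumption 2.** $n^\gamma\le k\le n^{\gamma'}$ for constants $2/(d+1)<\gamma\le\gamma'<1$.

We speak of the *fine regime* if, in addition,
$$
d\ge4\qquad\text{and}\qquad\gamma>\gamma_d:=\max\Big\{\frac2{d-1},\frac3{d+1}\Big\}.
$$
Note that $\gamma_d\le2/3$. Jiang et al. require $k\gg n^{4/(4+d)}$. This implies the lower bound of Assumption 2 when $d\ge3$, and that of the fine regime when $d\ge9$.

Their main theorem also supposes that the cores have been recovered. We use a weaker inner inclusion. Write $M^{\ominus\zeta}$ for the points of $M$ at distance at least $\zeta$ from $\partial M$.

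**Assumption 3.** For each $\zeta>0$, with probability tending to one, the output of MCores consists of one set $\widehat M_i$ per core, and $M_i^{\ominus\zeta}\cap X\subseteq\widehat M_i\subseteq M_i+B(0,\zeta)$.

The following variant of their Theorem 1, which goes back to Jiang & Kpotufe (2017), gives a sufficient condition.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that $\mathcal X$ is compact with $C^2$ boundary, that $f$ is continuous and positive on $\mathcal X$, and that each $x\in\mathcal X$ is joined to a core by a curve in $\{f\ge f(x)\}$. Then Assumption 3 holds.

Let $\pi_x$ solve $\pi_x'=\nabla f(\pi_x)$ in $\Omega$, with $\pi_x(0)=x$.

**Definition 3 (Attraction regions and separatrices).** The attraction region $\mathcal A_i$ is the set of points whose flow reaches $M_i$. A sample in $\mathcal A_i$ is *misclustered* if it is not assigned to $\widehat M_i$. A *pass* is a non-degenerate critical point $p$ outside the cores, with exactly one positive Hessian eigenvalue, such that both flow lines leaving $p$ reach cores. Its *separatrix* is $S_p=\{x:\pi_x(t)\to p\}$.

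By the stable manifold and Hartman–Grobman theorems, $S_p$ is a $C^2$ hypersurface with a continuous unit normal $\nu$. Nearby points on either side belong to the attraction region of the flow line leaving $p$ on that side. Hence
$$
\mathcal U:=\bigcup_i\mathcal A_i\ \cup\ \bigcup_pS_p
$$
is open, and a compact subset of $\mathcal U$ meets finitely many $S_p$, each in a compact set. Let $S$ be the union of the separatrices whose two sides lie in different attraction regions. If $f$ is a Morse function whose flow lines converge in $\Omega$ and whose local maxima lie in cores, then $\mathcal U$ has full probability.

The relevant scales are
$$
\epsilon=n^{-1/d},\qquad h=(k/n)^{1/d},\qquad s=\sqrt\epsilon+h^2,\qquad\eta=\epsilon+(kh\epsilon)^{-1/2}.
$$
Put $w=s$ in the fine regime and $w=\sqrt\eta+h^2$ otherwise. In both cases $w$ is polynomially small. We first confine the errors to a layer of about this width.

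**Theorem 1.** Let Assumptions 1–3 hold and let $K\subset\mathcal U$ be compact. There is a constant $C$ such that, with probability tending to one, no sample in $K$ at distance at least $w\log^Cn$ from $\bigcup_pS_p$ is misclustered.

**Definition 4 (Bias and spread).** For $z\in S_p$ let
$$
\psi_z(t)=\exp\Big(-\int_0^t(\nu^\top\nabla^2f\,\nu)(\pi_z(t'))\,dt'\Big)\,\nu(\pi_z(t)),\qquad q=\frac{\operatorname{tr}\nabla^2f}{2(d+2)(v_df)^{2/d}},
$$
$$
b(z)=\int_0^\infty\psi_z(t)\cdot\nabla q(\pi_z(t))\,dt,\qquad\sigma(z)^2=\kappa_d\int_0^\infty|\psi_z(t)|^2\,\big(f^{-1/d}|\nabla f|\big)(\pi_z(t))\,dt .
$$
Here $\kappa_d\in(0,\infty)$ depends only on $d$. It is the transverse variance per unit height of a directed spanning forest path, defined after Lemma 2.

Since $\nu^\top\nabla^2f\,\nu>0$ at $p$, we have $|\psi_z(t)|\le Ce^{-ct}$ locally uniformly in $z$. So both integrals converge, and $\sigma(z)>0$ for $z\ne p$. Our main result describes the inside of the layer.

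**Theorem 2.** Let Assumptions 1–3 hold in the fine regime. For $\varphi$ continuous with compact support in $\mathcal U$, and for $r\ge0$, put
$$
\mathrm{Err}_n(\varphi,r)=\frac1n\sum_{x\in X}\varphi(x)\,\mathbf 1\{x\text{ is misclustered},\ \operatorname{dist}(x,S)\ge rs\}.
$$
Then, with $dz$ the surface measure and $\mathcal N$ standard normal,
$$
\mathrm{Err}_n(\varphi,r)=\int_S\varphi(z)f(z)\;\mathbb E\Big(\big|h^2b(z)+\sqrt\epsilon\,\sigma(z)\mathcal N\big|-rs\Big)_+\,dz+o_P(s).
$$
The same holds for $d\in\{2,3\}$ if $\gamma>10/(d+9)$.

Taking $r=0$ counts all errors, and varying $r$ gives their profile across the layer. Since $h^2=\sqrt\epsilon$ exactly when $k=n^{3/4}$, we obtain the following.

**Corollary 1.** In the fine regime, in probability,
$$
n^{1/(2d)}\,\mathrm{Err}_n(\varphi,0)\to\sqrt{2/\pi}\int_S\varphi f\sigma\,dz\qquad\text{if }k/n^{3/4}\to0,
$$
$$
(n/k)^{2/d}\,\mathrm{Err}_n(\varphi,0)\to\int_S\varphi f|b|\,dz\qquad\text{if }k/n^{3/4}\to\infty .
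$$

**Remark 1.** The function $a\mapsto\mathbb E|a+\mathcal N|$ is smallest at $0$. So for $\varphi\ge0$, every $k\ll n^{3/4}$ in the fine regime is first-order optimal within that regime.

### 4.1 The Density Estimate and the Flat Model

A probability is *negligible* if it is $O(n^{-A})$ for every $A$. Constants $c,C>0$ may change from line to line. We will follow the flow up to a time $T\in[1,\sqrt{\log n}]$. Put $L=e^T\log n=n^{o(1)}$, and let $\tilde O(\cdot)$ hide a fixed power of $L$. Set
$$
\ell=\epsilon\log^2n,\qquad m=\lceil\log^3n\rceil,\qquad N=\lceil\log^{11}n\rceil .
$$
Our assumptions give $\sqrt\epsilon\le w\le n^{-c}$ and $\eta\le wn^{-c}$. The fine regime gives in addition
$$
k^{1/d-1}\epsilon^{-2}\le n^{-c},\qquad(kh\epsilon^2)^{-1}\le n^{-c}.\tag{1}
$$

Let $\mathcal G$ be the event that
$$
\big||X\cap E|-nF(E)\big|\le\sqrt{nF(E)}\,\log n+\log^2n
$$
for every intersection $E$ of at most three balls, complements of balls or half-spaces, open or closed. These sets form a VC class. By the relative VC inequality (Chaudhuri & Dasgupta, 2010, Theorem 15), $\mathcal G$ fails with negligible probability. This remains true when one or two sample points are fixed arbitrarily.

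**Lemma 1.** Let $D\subset\Omega$ be compact. There is a deterministic function $\bar f=\bar f_n$, bounded in $C^2$ near $D$, with $\nabla\bar f=\nabla f+h^2\nabla q+o(h^2)$ uniformly on $D$, such that the following hold on $\mathcal G$.

(a) $f_k\to f$ uniformly on $D$, and for $y,y'\in D$,
$$
|(f_k-\bar f)(y)-(f_k-\bar f)(y')|\le C\log^2n\,\Big(\sqrt{|y-y'|/(kh)}+1/k\Big).
$$

(b) Let $y\in D$ and $\log^3n\le J=o(k)$. If an $n$-point set $Q$ differs from $X$ by at most $J$ points in $B(y,h\log n)$, then its $k$-NN estimate satisfies $|f_k^Q(y)-f_k(y)|\le CJ/k$.

*Proof.* Let $\mathrm{av}(y,t)$ be the mean of $f(y+t\,\cdot)$ over the unit ball. For $a$ near $1$, define $\phi=\phi(y,a,h)$ by
$$
a\phi=\mathrm{av}\big(y,h(v_d\phi)^{-1/d}\big).
$$
This says that the ball about $y$ of radius $h(v_d\phi)^{-1/d}$ has mass $ah^d$. By the implicit function theorem at $h=0$, $\phi$ is $C^3$. Put $\bar f=\phi(\cdot,1,h)$. We have $\mathrm{av}=f+t^2\operatorname{tr}\nabla^2f/(2d+4)+o(t^2)$, so $\phi=f$, $\partial_h\phi=0$ and $\partial_h^2\phi=2q$ at $(a,h)=(1,0)$. Expanding $\nabla_y\phi$ in $h$ gives the formula for $\nabla\bar f$.

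(a) We have $f_k(y)=\phi(y,a(y),h)$ with $a(y)=F(B(y,r_k(y)))/h^d$. On $\mathcal G$ the closed ball of radius $r_k(y)$ holds between $k$ and $k+\log^2n$ samples. So $|a(y)-1|\le Ck^{-1/2}\log n$, which gives uniform convergence and the case $|y-y'|\ge h$.

Let $|y-y'|<h$. Since $r_k$ is $1$-Lipschitz, the two balls differ by sets of mass $O(h^{d-1}|y-y'|)$. Applying $\mathcal G$ to these sets gives
$$
k|a(y)-a(y')|\le C\log^2n\,\big(\sqrt{k|y-y'|/h}+1\big).
$$
The left side in (a) is at most $C|a(y)-a(y')|+C|y-y'|\,|a(y)-1|$, and the claim follows.

(b) For $C$ large, the two shells between radius $r_k(y)$ and radii $(1\pm CJ/k)r_k(y)$ each hold at least $2J$ points of $X$. So the $k$-NN radius of $Q$ lies between the last two radii. ∎

By (a), there is a deterministic $\Delta=\epsilon\eta\log^Cn$ such that on $\mathcal G$
$$
|(f_k-\bar f)(y)-(f_k-\bar f)(y')|\le\Delta\,(1+|y-y'|/\ell)\qquad(y,y'\in D).\tag{2}
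$$

Next fix a unit vector $e$ and call $y\cdot e$ the height of $y$. A *history* is a finite family of open balls that miss the origin and have centers of height at most $0$. The *flat path* starts at the origin and repeatedly jumps to the nearest higher point of a unit-rate Poisson process outside the history. Denote its steps by $\omega_0,\omega_1,\dots$

**Lemma 2.** There is a stationary sequence $(\omega_i^*)$, with $|\omega^*_0|$ having an exponential tail, such that:

(a) If the balls of the history have radii at most $R_0$, then $(\omega_{j+i})_{i\ge0}$ and $(\omega_i^*)_{i\ge0}$ are within $Ce^{CR_0-cj}$ in total variation.

(b) $\mathbb E\omega_0^*=\mu_de$ with $\mu_d>0$. The matrices $j^{-1}\operatorname{Cov}(\sum_{i<j}\omega_i^*)$ converge, and the limiting quadratic form on $e^\perp$ is $\sigma_d^2|\cdot|^2$ with $\sigma_d>0$.

We define $\kappa_d=\sigma_d^2/\mu_d$.

*Proof.* After a step $\omega$, add $B(0,|\omega|)$ to the history, translate by $-\omega$, and discard the balls that miss the upper half-space. This defines a Markov chain on histories. If $\Gamma$ is the uncovered part of the upper half-space, the next step has density $\mathbf 1_\Gamma(y)\exp(-\operatorname{vol}(\Gamma\cap B(0,|y|)))$. Let $a\ge0$ be the height of the top of the history, and let $R=|\omega|$. The next value of $a$ is at most $\max(a,R)-\omega\cdot e$.

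Given $R$, the step is uniform on $\Gamma\cap\partial B(0,R)$. A ball of the history with center $o$ meets this sphere in a set $\{y\cdot o>t\}$ with $t>0$. Along a meridian from $Re$ to the equator, $y\cdot o$ is either non-positive or increasing. So $\Gamma$ meets each meridian in an arc starting at the pole, and
$$
\mathbb P(\omega\cdot e\ge R/2\mid R)\ge p_0
$$
for some $p_0=p_0(d)>0$. The upper half of $B(ae,t)$ lies in $\Gamma\cap B(0,a+t)\setminus B(0,a)$. Hence $\mathbb P(R>a+t\mid R>a)\le e^{-v_dt^d/2}$. Also $\mathbb P(R\ge1)\ge e^{-v_d/2}$.

Let $\mathcal P$ be the transition kernel and $V=\exp(\theta a)$. Then
$$
\mathcal PV/V\le\mathbb E\big[e^{\theta(R-a)_+}(1-p_0+p_0e^{-\theta R/2})\big].
$$
Take $\theta$ small and then $a$ large. The conditional mean of the integrand is at most $(1+p_0/4)(1-p_0/2)$ on $\{R>a\}$, at most $1-p_0+p_0e^{-\theta/2}$ on $\{1\le R\le a\}$, and at most $1$ on $\{R<1\}$. For bounded $a$, $\mathcal PV$ is bounded. Thus $\mathcal PV\le(1-c)V+C$.

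If $a\le a_0$, the step density is bounded below on $B((a_0+1)e,1)$, and such a step erases the old history. So on each sublevel set of $V$, $\mathcal P$ dominates a fixed non-zero measure.

Under these two conditions, Harris' theorem (Hairer & Mattingly, 2011, Theorems 1.2 and 3.2) gives a unique invariant law $\varpi$. It satisfies $\varpi(V)<\infty$ and $|\mathcal P^j\chi-\varpi(\chi)|\le Ce^{-cj}V$ whenever $|\chi|\le V$. This proves (a) and the exponential tail. The same bound with $\theta/2$, together with Cauchy–Schwarz, shows that the covariances of the steps decay exponentially. So the limit in (b) exists. By uniqueness, the stationary law is invariant under orthogonal maps fixing $e$. This gives the stated forms of the mean and covariance.

It remains to show $\sigma_d>0$. Call a step *fresh* if $\omega\cdot e>a$. The density of a fresh step depends only on its length, and the next history depends only on that step. So negating the $e^\perp$-components of all steps from the $l$-th fresh step on preserves the law and the fresh times. The transverse displacements of the segments cut at fresh times are therefore orthogonal in $L^2$. For a unit vector $u\perp e$,
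$$
\mathbb E\Big(\sum_{i<j}u\cdot\omega_i^*\Big)^2\ge(j-1)\,\mathbb E\big[(u\cdot\omega_0^*)^2;\ \omega^*_0,\omega^*_1\text{ fresh}\big],
$$
and the last expectation is positive. ∎

### 4.2 Decoupling the Path from the Density Estimate

Fix a compact $D_0\subset\Omega$, a compact neighborhood $D\subset\Omega$ of it, and a bound $C_0\ge1$ for $\|\nabla^2f\|$ on $D$. Consider a point $z$ whose flow line stays in $D_0$, and a starting point $x_0$, such that
$$
|x_0-z|\le wL,\qquad g:=|\nabla f(z)|\ge wL^{C_1}.\tag{3}
$$
The large constant $C_1$ is fixed in Lemma 6. The exponents hidden in $\tilde O$ do not depend on it, and all estimates are uniform under (3). Along the flow, $ge^{-C_0t}\le|\nabla f(\pi_z(t))|\le ge^{C_0t}$.

We match blocks of $N$ steps with intervals of flow time. Put $t_0=0$ and
$$
z_j=\pi_z(t_j),\qquad\tau_j=\frac{N\epsilon\mu_df(z_j)^{-1/d}}{|\nabla f(z_j)|},\qquad t_{j+1}=t_j+\tau_j .
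$$
Let $j_*$ be the first $j$ with $t_j\ge T$. Then $\tau_j=\tilde O(\epsilon/g)$, $1/\tau_j=\tilde O(g/\epsilon)$ and $Nj_*=\tilde O(g/\epsilon)$.

Say that $x_i$ is *in the tube* if $|x_i-z_j|\le gL^{-C_0}$, where $j=\lfloor i/N\rfloor$. Within $\tilde O(\epsilon)$ of such a point, $\nabla\bar f=\nabla f(z_j)+o(|\nabla f(z_j)|)$. The *run* is the path stopped at step $Nj_*$ or at its first point outside the tube, whichever comes first. It is *complete* if all its points are in the tube.

For a sequence $(x_i)$, let $B_i=B(x_i,|x_{i+1}-x_i|)$ and $H_i=\bigcup_{l<i}B_l$. Define
$$
P_i^-=\{y\in B(x_i,\ell):\bar f(y)>\bar f(x_i)+2\Delta\},
$$
$$
P_i^+=\{y\in B(x_i,\ell):\bar f(x_l)\le\bar f(y)+\Delta(1+|y-x_l|/\ell)\text{ for all }l\le i\}.
$$
If every step so far has landed in the corresponding $P^+$, then
$$
\bar f(x_l)\le\bar f(x_i)+\Delta(1+|x_i-x_l|/\ell)\qquad(l\le i),\tag{4}
$$
and the triangle inequality gives $P_i^-\subseteq P_i^+$.

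**Lemma 3.** On $\mathcal G$, each step of the run satisfies $x_{i+1}\in P_i^+\setminus H_i$ and
$$
P_i^-\subseteq\{y\in B(x_i,\ell):f_k(y)>f_k(x_i)\}\subseteq P_i^+ .
$$
Moreover, any ball of radius $2h\log n$ contains $\tilde O(k^{1/d})$ points of the run.

*Proof.* The inclusions follow from (2), since $f_k$ increases along the path. If $e$ is the direction of $\nabla\bar f(x_i)$, then $P_i^-$ contains $B(x_i+\ell e/2,\ell/10)$, which holds a sample on $\mathcal G$. So the step is shorter than $\ell$. Samples in $B_l$ have $f_k\le f_k(x_l)$, so $x_{i+1}\notin H_i$.

Let $\theta=(\log n)^{-6d}$, and suppose that $\bar f(x_{i+m})-\bar f(x_i)\le\theta\epsilon|\nabla\bar f(x_i)|$. By (4), the points $x_i,\dots,x_{i+m}$ lie in the intersection of $B(x_i,m\ell)$ with a slab of thickness $\theta\epsilon+\tilde O(\epsilon\eta/g)$. This set has mass at most $1/n$, so on $\mathcal G$ it cannot hold $m$ samples. Hence every $m$ steps increase $\bar f$ by at least $\epsilon gL^{-C}$.

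If $g\ge h$, then $\bar f$ varies by $\tilde O(hg)$ on a ball of radius $2h\log n$ that meets the run. The indices of two run points in that ball thus differ by $\tilde O(h/\epsilon)=\tilde O(k^{1/d})$. If $g<h$, the whole run has $\tilde O(h/\epsilon)$ steps. ∎

**Definition 5.** An *admissible walk* is specified by sets $A_i$, depending measurably on $x_0,\dots,x_i$, with $P_i^-\subseteq A_i\subseteq P_i^+$. It moves from $x_i$ to the nearest point in $A_i\setminus H_i$ of a Poisson process of intensity $nf$. If there is none, it dies and stays at $x_i$.

Its first $I$ steps have density
$$
\prod_{i<I}nf(x_{i+1})\,\mathbf 1\{x_{i+1}\in A_i\setminus H_i\}\,\exp\big(-nF(A_i\cap B_i\setminus H_i)\big).\tag{5}
$$

**Lemma 4.** Condition on one sample point being at $x_0$. There is a mixture $\mathbb Q$ of laws of admissible walks such that
$$
\mathbb P(\mathcal E\cap\mathcal G)\le e^\Lambda\,\mathbb Q(\mathcal E)
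$$
for every event $\mathcal E$ determined by the run. In general one can take $\Lambda=\tilde O(\eta/\epsilon)$, and in the fine regime $\Lambda=n^{-c}/g$.

In the fine regime the same holds for two runs whose tubes are more than $2\ell$ apart, with $g$ the smaller of the two gradients. In that case $\mathbb Q$ is a mixture of laws of two independent admissible walks.

*Proof.* Fix a run $\mathbf x=(x_0,\dots,x_I)$ that can occur on $\mathcal G$, and put $H=H_I$. Let $Z$ be an i.i.d. sample of size $n-I-1$. Let $\mathcal R$ be the event that $X=\mathbf x\cup Z$ satisfies $\mathcal G$ and has run $\mathbf x$. On $\mathcal G$, the density of the run at $\mathbf x$ is at most
$$
\mathbb P(\mathcal R)\prod_{i<I}nf(x_{i+1}).
$$
Since $IF(H)=\tilde O(I^2/n)$, every fixed $O\subseteq H$ satisfies
$$
\mathbb P(Z\cap O=\emptyset)\le\exp\big(-nF(O)+\tilde O(\epsilon^{d-2})\big).\tag{6}
$$

*General bound.* On $\mathcal R$, $Z$ misses the disjoint sets $P_i^-\cap B_i\setminus H_i$. Compare (6) with (5) for $A_i=P_i^+$. Each $P_i^+\setminus P_i^-$ lies in $B(x_i,\ell)$ and in a slab of thickness $\tilde O(\epsilon\eta/g)$. So $\sum_inF(P_i^+\setminus P_i^-)=\tilde O(\eta/\epsilon)$, which gives the claim.

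*Fine regime: resampling.* Build an $n$-point set $Q$ as follows. Inside $H$, use the points that fall in $H$ from an independent $n$-sample. Outside $H$, start from $Z\setminus H$. Reach the required size by deleting uniformly chosen points, or by adding independent points with law $F(\cdot\mid H^c)$. Given $Z\cap H$, the set $Q$ is an i.i.d. $n$-sample from $F$. Thus *$Q$ is independent of $Z\cap H$, and its law does not depend on $\mathbf x$.*

Fix any $Z$ for which $\mathcal R$ holds. The following holds except with negligible conditional probability.

- Each $B_i$ contains $\tilde O(1)$ points of $X$ and of $Q$. So $\tilde O(1/\epsilon)$ points are added or deleted outside $H$.
- Each of those points lies in a given ball $B(x_i,2h\log n)$ with probability $\tilde O(h^d)$. By Chernoff's bound, which also holds without replacement, $\tilde O(h/\epsilon)=\tilde O(k^{1/d})$ of them do.

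Together with Lemma 3, this shows that $Q$ and $X$ differ by at most $J=\tilde O(k^{1/d})$ points in each $B(x_i,h\log n+\ell)$, with $J$ deterministic. By Lemma 1(b),
$$
|f_k^Q-f_k|\le\delta:=CJ/k\quad\text{on }\bigcup_{i<I}B(x_i,\ell).\tag{7}
$$

*Fine regime: near-ties.* Define
$$
A_i^\pm=P_i^-\cup\{y\in P_i^+:f_k^Q(y)>f_k^Q(x_i)\mp2\delta\}.
$$
For fixed $Q$, the sets $A_i^+$ specify an admissible walk. Under $\mathcal R$ and (7), the set $\{y\in B(x_i,\ell):f_k(y)>f_k(x_i)\}$ lies between $A_i^-$ and $A_i^+$. Also $|f_k-f_k(x_i)|\le4\delta$ on $A_i^+\setminus A_i^-$.

Take two points of $A_i^+\setminus A_i^-$ at distance $t$ on a line parallel to $\nabla\bar f(x_i)$. By Lemma 1(a),
$$
\tfrac12t|\nabla\bar f(x_i)|\le8\delta+\tilde O\big(\sqrt{t/(kh)}+1/k\big),
$$
so $t=\tilde O(\delta/g+1/(khg^2))$. Integrate over such lines and sum over the $\tilde O(g/\epsilon)$ steps. By (1),
$$
\sum_{i<I}nF(A_i^+\setminus A_i^-)=\tilde O\Big(\frac\delta{\epsilon^2}+\frac1{kh\epsilon^2g}\Big)\le\frac{n^{-c}}g.\tag{8}
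$$

Consequently $(1-1/n)\mathbb P(\mathcal R)$ is at most the probability that three conditions hold:

1. $x_{i+1}\in A_i^+\setminus H_i$ for all $i<I$;
2. the sum in (8) is at most $n^{-c}/g$;
3. $Z$ misses every $A_i^-\cap B_i\setminus H_i$.

The first two depend only on $Q$. Given $Q$, the third concerns only $Z\cap H$, so (6) applies to it. Condition 2 then lets us replace $A_i^-$ by $A_i^+$ in the exponent, at the cost of a factor $\exp(n^{-c}/g)$. After decreasing $c$, the density of the run is at most $e^\Lambda$ times the average over $Q$ of (5) with $A_i=A_i^+$.

For two runs, use a single $Q$, with $H$ the union of the two explored regions. These regions are disjoint, so for fixed $Q$ the resulting bound is a product of two densities of the form (5). ∎

### 4.3 Following the Flow

For an admissible walk, let $\mathbb E_j$ denote expectation given the first $jN$ steps. Put
$$
Y_j=\mathbb E_j\,x_{jN+m},\qquad\xi_{j+1}=Y_{j+1}-\mathbb E_jY_{j+1}.
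$$
We always have $|Y_j-x_{jN}|\le m\ell$ and $|\xi_{j+1}|=\tilde O(\epsilon)$. Looking $m$ steps ahead removes the drift caused by the current history.

**Lemma 5.** Suppose the walk is alive and in the tube at step $jN$. Let $x=x_{jN}$, and let $e$ be the direction of $\nabla\bar f(x)$. The conditional probability of dying in the next $N+m$ steps is negligible, and
$$
\mathbb E_j(Y_{j+1}-Y_j)=N\epsilon\mu_df(x)^{-1/d}e+\tilde O(\epsilon\eta/g).
$$
For every unit vector $u\perp\nabla f(z_j)$,
$$
\mathbb E_j(u\cdot\xi_{j+1})^2=N\epsilon^2f(z_j)^{-2/d}(\sigma_d^2+o(1)).
$$

*Proof.* Work in $W=B(x,(N+m+3)\ell)$ and measure heights along $e$. Linearizing $\bar f$ gives a number $\rho=\tilde O(\epsilon\eta/g)\le\epsilon n^{-c}$ with two properties during these steps.

- The set $A_i$ contains all points of $B(x_i,\ell)$ more than $\rho$ above $x_i$, and none more than $\rho$ below it.
- By (4), no earlier point of the walk in $W$ is more than $\rho$ above $x_i$.

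Each ball of $H_i$ has radius $R\le\ell$ and misses $x_i$. If its center is in $W$, its distance from $x_i+\ell e/2$ is therefore at least
$$
\sqrt{R^2+\ell^2/4-\ell\rho}-R>\ell/10 .
$$
The other balls are farther away. So $B(x_i+\ell e/2,\ell/10)\subseteq A_i\setminus H_i$, and death has negligible probability.

Start a flat path, with intensity $nf(x)$, from $x+2\rho e$. Take as its history the balls of $H_{jN}$ centered in $W$. They are centered below the starting point and do not contain it. Couple the two Poisson processes so that they agree in $W$, except with probability $\tilde O(\epsilon)$.

Consider $x$ and the Poisson points in $W$. Except with probability $\tilde O(\rho/\epsilon)$, no two of them have heights within $4\rho$ of each other, or distances to $x$ within $4\rho$ of each other. In that case, unless the walk dies, induction shows that both paths choose the same points for $N+m$ steps.

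Apply Lemma 2(a) with $R_0=O(\log^2n)$ and a delay of $m$ steps. It yields a coupling in which
$$
x_{(j+1)N+m}-x_{jN+m}=\epsilon f(x)^{-1/d}\sum_{i<N}\omega_i^*
$$
except with probability $\tilde O(\eta/g)$. The left side is bounded by $N\ell$, and the $\omega_i^*$ have exponential tails. So the means agree up to $\tilde O(\epsilon\eta/g)$, and the second moments up to $\tilde O(\epsilon^2\eta/g)$.

The left side has the same conditional mean as $Y_{j+1}-Y_j$, and differs from it by at most $4m\ell=o(\epsilon\sqrt N)$. Since $u\cdot e=o(1)$, Lemma 2(b) gives both formulas. ∎

**Lemma 6.** Let $C_1$ be large enough. Except with negligible probability, the Quickshift++ run from $x_0$ is complete and satisfies $|x_i-z_{\lfloor i/N\rfloor}|=\tilde O(w)$ throughout. The same holds for every admissible walk.

*Proof.* Consider an admissible walk. Put $E_j=Y_j-z_j$, and reset $\xi_{j+1}=0$ if the run has ended or the walk has died by step $jN$. We have $z_{j+1}-z_j=\tau_j(\nabla f(z_j)+\tilde O(\epsilon))$. So, while the run lasts, Lemma 5 gives
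$$
E_{j+1}=E_j+\tau_jV_j+\xi_{j+1},\qquad V_j=c_j\nabla\bar f(x_{jN})-\nabla f(z_j)+\tilde O(\eta),\tag{9}
$$
where
$$
c_j=\frac{f(z_j)^{1/d}|\nabla f(z_j)|}{f(x_{jN})^{1/d}|\nabla\bar f(x_{jN})|}=1+O\Big(\frac{|x_{jN}-z_j|+h^2}{|\nabla f(z_j)|}\Big).
$$
Thus $|V_j|\le C(|E_j|+w)$. By Gronwall's inequality,
$$
\max_j|E_j|\le e^{CT}\Big(CwL+\max_j\Big|\sum_{l\le j}\xi_l\Big|\Big).
$$

There are $\tilde O(g/\epsilon)$ increments, each of size $\tilde O(\epsilon)$. The maximal Azuma inequality gives
$$
\mathbb P\Big(\max_j\Big|\sum_{l\le j}\xi_l\Big|>t\Big)\le2d\exp\big(-t^2L^{-C}/(\epsilon g)\big).\tag{10}
$$
In both regimes $\Lambda+\log^2n=\tilde O(w^2/(\epsilon g))$. So for some $t=\tilde O(w)$, the right side of (10) is at most $2d\exp(-\Lambda-\log^2n)$.

Off this event the deviation is $\tilde O(w)$. For $C_1$ large this is smaller than the tube radius, so the walk does not leave the tube. Death is negligible by Lemma 5, which proves the claim for admissible walks. For Quickshift++, apply Lemma 4 to the event that some point of the run violates the deviation bound. On $\mathcal G$ that run always has a next step, by Lemma 3. ∎

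### 4.4 Proof of Theorem 1

All flow lines used below stay in one compact subset of $\Omega$, which we take as $D_0$. Apply Lemma 6 with $T=1$ and $z=x_0$ to each sample, and take a union bound. With $w'=w\log^Cn$, the following holds with probability tending to one.

$(*)$ If $y$ is a sample with flow line in $D_0$ and $|\nabla f(y)|\ge w'$, then its path follows $\pi_y([0,1])$ to within $w'$ and reaches a sample $y'$ with $|y'-\pi_y(1)|\le w'$.

*Compact subsets of an attraction region.* Let $K'\subset\mathcal A_i$ be compact and let $\zeta$ be small. The flow lines from $K'\setminus M_i^{\ominus\zeta}$ reach $M_i^{\ominus2\zeta}$ in bounded time. Meanwhile their gradients are bounded below and they stay away from the other cores. A bounded number of applications of $(*)$, together with Assumption 3, shows that every sample in $K'$ is assigned to $\widehat M_i$.

*Near a separatrix.* Let $\mathsf d$ be the signed distance to $S_p$. The $C^1$ function $\nabla\mathsf d\cdot\nabla f$ vanishes on $S_p$. So near $S_p$,
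$$
\nabla\mathsf d\cdot\nabla f=\alpha\,\mathsf d,\tag{11}
$$
where $\alpha$ is continuous and equals $\nu^\top\nabla^2f\,\nu$ on $S_p$. Hence in $(*)$,
$$
\mathsf d(y')=\mathsf d(y)\exp\Big(\int_0^1\alpha(\pi_y(t))\,dt\Big)+O(w').\tag{12}
$$

Choose $r_0$ so small that, on the closure of $B(p,r_0)$, we have $\alpha\ge\alpha_0>0$ and $|\nabla f|\ge c|\mathsf d|$, and each side of $S_p$ lies in its attraction region. Choose $r_1<r_0$ so that the flow from $B(p,r_1)$ stays in $B(p,r_0/2)$ for unit time. Since $f<f(p)$ on $S_p\setminus\{p\}$, for small $\zeta'$ the compact sets
$$
K_\pm=\{y:r_1\le|y-p|\le r_0,\ f(y)\ge f(p)-\zeta',\ \pm\mathsf d(y)\ge0\}
$$
miss $S_p$. So they lie in the attraction regions of the two sides. Finally choose $r_2<r_1$ with $f>f(p)-\zeta'/2$ on $B(p,r_2)$.

Take a sample in a small fixed neighborhood of $K\cap S_p$ with $|\mathsf d|\ge w'\log n$. A bounded number of applications of $(*)$ brings its path into $B(p,r_2)$. By (12), it arrives on the same side of $S_p$, with $|\mathsf d|\ge cw'\log n$.

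From then on, $(*)$ applies as long as the current point is in $B(p,r_1)$. Each application keeps the sign of $\mathsf d$ and multiplies $|\mathsf d|$ by at least $e^{\alpha_0/2}$. So the path reaches $B(p,r_0)\setminus B(p,r_1)$ on its original side, without having met an estimated core. Since $f_k$ increases along the path and $f_k\to f$ uniformly, the point reached is in $K_\pm$. The first part now applies.

The rest of $K$ is a finite union of compact subsets of attraction regions. ∎

### 4.5 Proof of Theorem 2

Assume first the fine regime, and take $T=\sqrt{\log n}$. By passing to subsequences we may assume $\sqrt\epsilon/s\to\lambda\in[0,1]$.

By Theorem 1, we need only consider samples
$$
x_0=z+su\,\nu(z),\qquad|u|\le\log^Cn,
$$
with $z$ in a compact subset of one of finitely many $S_p$. The set of such points with $|z-p|<e^{-T}$ has probability $o(s)$ and can be dropped. For the others $g\ge1/L$, so (3) holds and $\Lambda=o(1)$.

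Write $\psi_j=\psi_z(t_j)$. For a complete run put
$$
\Theta=\psi_{j_*}\cdot(x_{Nj_*}-z_{j_*})/s .
$$

*Step 1: $\Theta$ determines the label.* Call $x_0$ *decided* if the conclusion of Lemma 6 holds and $|\Theta|\ge1/\log n$. In that case
$$
\mathsf d(x_{Nj_*})=s\Theta/|\psi_{j_*}|+\tilde O(s^2).
$$
Since $|\psi_{j_*}|\le Ce^{-cT}$, this has the sign of $\Theta$, and its absolute value exceeds $s$ times any fixed power of $\log n$. Apply Theorem 1 to the endpoint, with $K$ a compact neighborhood of the flow lines concerned. With probability tending to one, every decided sample receives the label of the side $\operatorname{sign}\Theta$.

*Step 2: the law of $\Theta$.* Differentiating (11) at points of $S_p$ gives $\frac d{dt}\nu(\pi_z(t))=\alpha\nu-\nabla^2f\,\nu$. Therefore
$$
\psi_z'=-\nabla^2f(\pi_z)\,\psi_z,\qquad\psi_z\perp\nabla f(\pi_z).
$$

Consider an admissible walk, on the event of Lemma 6. Then $E_j=\tilde O(s)$, $c_j=1+\tilde O(s)$ and $\tau_j=\tilde O(\epsilon)$. Terms of size $\tilde O(\eta+s^2)$ are $o(s)$. By (9), the orthogonality above and the expansion of $\nabla\bar f$,
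$$
\psi_j\cdot V_j=\psi_j\cdot\big(\nabla^2f(z_j)E_j+h^2\nabla q(z_j)\big)+o(s)|\psi_j| .
$$
Since $E_{j+1}-E_j=\tilde O(\epsilon)$, we also have
$$
(\psi_{j+1}-\psi_j)\cdot E_{j+1}=-\tau_j\,\psi_j\cdot\nabla^2f(z_j)E_j+o(s)\tau_j|\psi_j| .
$$
The Hessian terms cancel in $\psi_{j+1}\cdot E_{j+1}-\psi_j\cdot E_j$. Summing over $j$ and using $\sum_j\tau_j|\psi_j|=O(1)$, we get, uniformly,
$$
s\Theta=su+h^2b(z)+\Xi+o(s),\qquad\Xi=\sum_{j<j_*}\psi_j\cdot\xi_{j+1}.\tag{13}
$$

The martingale $\Xi$ has increments $\tilde O(\epsilon)=o(\sqrt\epsilon)$. By Lemma 5 and the definition of $\tau_j$, its predictable variance on a complete run is
$$
(1+o(1))\,\epsilon\kappa_d\sum_{j<j_*}\tau_j|\psi_j|^2f(z_j)^{-1/d}|\nabla f(z_j)|=\epsilon\,(\sigma(z)^2+o(1)).
$$
In all cases it is $O(\epsilon)$. A martingale with uniformly vanishing increments, whose predictable variance converges in probability to a constant, is asymptotically normal (Hall & Heyde, 1980, Corollary 3.1). So for fixed $(z,u)$,
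$$
\Theta\Rightarrow u+\Theta_z,\qquad\Theta_z:=(1-\lambda)b(z)+\lambda\sigma(z)\mathcal N.\tag{14}
$$

This holds along every sequence of admissible walks, hence uniformly over them, and hence for mixtures. Since $\Lambda=o(1)$, Lemma 4 shows that the Quickshift++ run is within $o(1)$ of such a mixture in total variation. So (14) holds for Quickshift++. Lemma 4, (13) and Chebyshev's inequality also give, uniformly,
$$
\mathbb P(x_0\text{ is undecided, or }u\Theta<0)\le C/(1+u^2).\tag{15}
$$

*Step 3: the mean.* In the coordinates $(z,u)$, the sampling law is $s(1+o(1))f(z)\,du\,dz$. By (14), (15) and dominated convergence, the expected number of undecided samples is $o(ns)$. By Step 1, separatrices outside $S$ therefore contribute $o_P(s)$. On $S$, we may replace "misclustered" by "the run is complete and $u\Theta<0$". After this replacement, the mean of $\mathrm{Err}_n(\varphi,r)/s$ tends to
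$$
\int_S\varphi f\int_{|u|\ge r}\mathbb P\big(u(u+\Theta_z)<0\big)\,du\,dz=\int_S\varphi f\;\mathbb E(|\Theta_z|-r)_+\,dz .
$$
This is also the limit of $1/s$ times the integral in the theorem.

*Step 4: concentration.* By (15), samples with $|u|>R$ contribute $O(1/R)$ in $L^1$. So it suffices to show that the contribution of $|u|\le R$ has vanishing variance. The diagonal terms are $O(1/(ns))$.

Since $\dim S\ge2$, almost every pair $z,z'\in S$ lies on two different flow lines and contains no pass. Each of the two points is then at positive distance from the forward flow line of the other. By Gronwall's inequality, run backwards, the two flow lines up to time $T+1$ are at least $c(z,z')e^{-C_0T}$ apart. The tube radii and $\ell$ are $o(e^{-C_0T})$, so the two-run form of Lemma 4 applies.

Because (14) is uniform over admissible walks, the two values of $\Theta$ are asymptotically independent. By bounded convergence, the second moment tends to the square of the limiting mean. This proves the theorem in the fine regime.

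*Dimensions $2$ and $3$.* If $\gamma>10/(d+9)$, then $\sqrt\eta\le h^2n^{-c}$, so $w\sim s\sim h^2$. Step 1 and (13) are unchanged. Azuma's inequality, as in (10), gives $|\Xi|=\tilde O(\sqrt\eta)=o(s)$ except with probability $\exp(-\Lambda-\log^2n)$, where now $\Lambda=\tilde O(\eta/\epsilon)$. The deviation bound in Lemma 6 was proved with the same strength. By Lemma 4 and a union bound, $\Theta=u+b(z)+o(1)$ for all the samples considered, with probability tending to one. Counting the samples with $|u|\ge r$ and $u$ between $0$ and $-b(z)$ gives the formula. ∎

### 4.6 Proof of Proposition 1

Work on $\mathcal G$. Uniformly on $\mathcal X$, we have $r_k\asymp h$ and $F(B(x,r_k(x)))\sim h^d$. Replacing $\partial\mathcal X$ by its tangent plane gives
$$
f_k(x)=\Psi\big(f(x),\operatorname{dist}(x,\partial\mathcal X)/h\big)+o(1).
$$
Here $\Psi(a,t)\in[a/2,a]$ is continuous, non-decreasing in $t$, and equal to $a$ for large $t$.

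Edges of $G$ have length $O(h)$. Samples within $3\ell$ of each other are mutual neighbors, and every ball of radius $\ell$ centered in $\mathcal X$ holds a sample. So a curve on which $f_k\ge\lambda$ is shadowed by a path in $G(\lambda-o(1))$.

Let $x_i^*$ be the first sample of $M_i$ that MCores visits. Then $(1-\beta)f_k(x_i^*)\to\lambda_i$. Since $\nabla f\ne0$ on $\partial M_i$, the component computed at $x_i^*$ satisfies both inclusions of Assumption 3 for each small $\zeta$.

It remains to show that no other sample produces an output. The other samples of $M_i^{\ominus\zeta}$ come after $x_i^*$ and belong to its component. Let $x$ be a sample in none of the sets $M_i^{\ominus\zeta}$. It is joined to some $x_i^*$ by a curve on which $f\ge f(x)-C\zeta$, and $f(x)\le\lambda_i+C\zeta$. Push this curve a small fixed distance off $\partial\mathcal X$, and reach it from $x$ along the inward normal if necessary. For $\zeta$ small, $f_k\ge(1-\beta/2)f_k(x)$ on the resulting curve. So $x$ comes after $x_i^*$, and its component contains $x_i^*$. ∎

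## 5. An Example

Take a bimodal mixture of two Gaussians with identity covariance, restricted to a large ball. Let $\beta$ be small enough that each mode has its own core. Proposition 1 applies. In suitable coordinates $f(x_1,x')=f_1(x_1)e^{-|x'|^2/2}$, the pass is the origin, and $S$ lies in $\{x_1=0\}$.

Put $\theta=f_1''(0)/f_1(0)>0$ and $f_0(t)=f_1(0)e^{-t^2/2}$. Parametrizing flow lines by their distance to the origin gives
$$
\sigma(z)^2=\kappa_d\int_0^{|z|}\Big(\frac t{|z|}\Big)^{2\theta}f_0(t)^{-1/d}\,dt,
$$
$$
b(z)=\frac{f_1'''(0)}{2(d+2)f_1(0)}\int_0^{|z|}\Big(\frac t{|z|}\Big)^{\theta}(v_df_0(t))^{-2/d}\,\frac{dt}t .
$$
Here $f_1'''(0)=0$ exactly when the mixture weights are equal. With unequal weights, both limits in Corollary 1 are positive for any $\varphi\ge0$ that does not vanish identically on $S$. So the transition at $k=n^{3/4}$ does occur.

## 6. Conclusion

We determined the first-order error of Quickshift++ along smooth cluster boundaries, together with its profile across them. For $d\ge4$ the error does not depend on $k$ throughout $n^{\gamma_d+c}\le k\ll n^{3/4}$, for any fixed $c>0$. Beyond that range an explicit bias takes over.

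The analysis requires a $C^3$ density. It does not count errors at the edge of the support or at junctions of separatrices. For $d\le3$ we obtain the exact error only in the bias-dominated range, and for $k\le n^{\gamma_d}$ we have at most Theorem 1. The remaining cases, and a closed form for $\kappa_d$, are left open.

## References

- Arias-Castro, E. and Qiao, W. Clustering by hill-climbing: consistency results. arXiv:2202.09023, 2022.
- Baccelli, F. and Bordenave, C. The radial spanning tree of a Poisson point process. *Ann. Appl. Probab.*, 2007.
- Bonichon, N. and Marckert, J.-F. Asymptotics of geometrical navigation on a random set of points in the plane. *Adv. Appl. Probab.*, 2011.
- Casa, A., Chacón, J. E. and Menardi, G. Modal clustering asymptotics with applications to bandwidth selection. *Electron. J. Stat.*, 2020.
- Chacón, J. E. A population background for nonparametric density-based clustering. *Statist. Sci.*, 2015.
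- Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. *NIPS*, 2010.
- Coupier, D., Saha, K., Sarkar, A. and Tran, V. C. The 2d-directed spanning forest converges to the Brownian web. *Ann. Probab.*, 2021.
- Garcia-Sanchez, T. The directed spanning forest: coalescence versus dimension. arXiv:2507.13289, 2025.
- Hairer, M. and Mattingly, J. C. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011. arXiv:0810.2777.
- Hall, P. and Heyde, C. C. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- Jiang, H. On the consistency of Quick Shift. *NIPS*, 2017.
- Jiang, H., Jang, J. and Kpotufe, S. Quickshift++: provably good initializations for sample-based mean shift. *ICML*, 2018.
- Jiang, H. and Kpotufe, S. Modal-set estimation with an application to clustering. *AISTATS*, 2017.
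- Tobin, J. and Zhang, M. A theoretical analysis of density peaks clustering and the component-wise peak-finding algorithm. *IEEE TPAMI*, 2024.
- Vedaldi, A. and Soatto, S. Quick shift and kernel methods for mode seeking. *ECCV*, 2008.
- Verdinelli, I. and Wasserman, L. Analysis of a mode clustering diagram. *Electron. J. Stat.*, 2018.
- Zhang, Y. and Chen, Y.-C. Gradient-guided density peak clustering. arXiv:2610.01050, 2026.
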